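\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage[a4paper, centering, scale=0.8]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\Hg}{\mathcal H_\gamma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Gaussian Approximation of Besov Functions\\ on Smooth and Rough Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of $f\in B^\alpha_{2,\infty}(X)$, where $X\subset\R^d$ is a compact manifold of dimension $\varrho$, by functions of norm $O(\gamma^{-\varrho/2})$ in the Gaussian reproducing kernel Hilbert space of bandwidth $\gamma$. For smooth $X$ without boundary, Lei, Shi and Yuan obtained an $H^r(X)$ error of order $\gamma^{\alpha-r}$. We lower the error to $(\gamma/\sqrt{\log(1/\gamma)})^{\alpha-r}$ and prove that this order is optimal. On the unit ball of $H^\alpha(X)$, the best error is asymptotic to $(\gamma/\sqrt{8\alpha\log(1/\gamma)})^{\alpha-r}$. We also determine how much regularity the manifold needs. H\"older continuity of the tangent planes, with any positive exponent, suffices for approximation of every order, and a Lipschitz boundary is allowed. No weaker modulus of continuity suffices. For a general modulus, the norm grows by an explicit factor between $1$ and $(\log(e/\gamma))^{(d-\varrho)/4}$, and we construct manifolds on which even the constant function requires this factor. The upper bounds use an entire cutoff function adapted to the manifold. As an application, we extend the intrinsic learning rate of Gaussian logistic classification to rough manifolds with boundary, and we reduce its logarithmic factor on smooth manifolds.
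\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 41A25, 41A44, 46E22, 62H30.

\section{Introduction}\label{sec:intro}

High-dimensional data are often concentrated on a set of much smaller dimension, and one aim of learning theory is to show that standard algorithms profit from this. For Gaussian kernel methods, much of the question is one of approximation. Given a manifold $X\subset\R^d$ of dimension $\varrho$, a target $f$ and a small bandwidth $\gamma$, one needs a function that is close to $f$ and has small norm in the Gaussian reproducing kernel Hilbert space (RKHS) $\Hg(X)$. The natural order of this norm is $\gamma^{-\varrho/2}$. We ask how small the error can be at this order, and how regular $X$ has to be.

On Euclidean domains, signed combinations of Gaussian convolutions give errors of order $\gamma^\alpha$ for targets of any smoothness $\alpha$ \cite{ES}. For a fixed bandwidth, Fourier truncation shows that an RKHS ball of radius $R$ resolves frequencies up to order $\sqrt{\log R}$. See \cite{SZ,VZ11}. Our logarithmic gain comes from the same mechanism.

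On manifolds, the works \cite{YZ08,YZ09,YD} treat smoothness up to two. The work \cite{Mh} avoids this saturation with Hermite kernels and the associated Gaussian networks. The work \cite{HS} allows every order and very general supports, but its regression approximants are built in the ambient space and have norm of order $\gamma^{-d/2}$. Tang, Wu, Cheng and Dunson \cite{TWCD} obtain a uniform error of order $\gamma^\alpha$ together with the intrinsic norm $\gamma^{-\varrho/2}$, for H\"older targets of every order on a smooth closed manifold.

The closest result, and our starting point, is due to Lei, Shi and Yuan \cite{LSY}. For a compact $C^\infty$ manifold without boundary, $\alpha>0$ and $r<\alpha$, they construct linear operators $S_\gamma$ with
\begin{equation}\label{eq:LSY}
\|S_\gamma f\|_{\Hg(X)}\le C\gamma^{-\varrho/2}\|f\|_{L_2(X)},\qquad
\|S_\gamma f-f\|_{H^r(X)}\le C\gamma^{\alpha-r}\|f\|_{B^\alpha_{2,\infty}(X)}.
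\end{equation}
Both \cite{TWCD} and \cite{LSY} expand a Gaussian integral over $X$ in powers of $\gamma$ and cancel the leading terms. Each further term consumes derivatives of the embedding, and the expansion fails at a boundary. Manifolds with boundary, lower regularity and other kernels are left as future work in \cite[Section 6]{LSY}.

We replace the expansion by a product. We approximate $f$ by a band-limited function on $\R^d$ and multiply it by an entire cutoff, which is very close to one on $X$ and decays outside a thin tube. The description of the Gaussian RKHS as a space of entire functions \cite{SHS} then bounds the squared norm in terms of the volume of the tube. The cutoff is a polynomial in the Gaussian integral of the volume measure. Its accuracy is raised by increasing the degree of the polynomial, which requires no further derivatives of $X$.

We obtain the following results.
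\begin{itemize}
\item Theorem~\ref{thm:main} gives linear operators satisfying \eqref{eq:LSY} on every compact $C^s$ manifold with $s>\max\{1,\alpha\}$, with or without a Lipschitz boundary. At the same order of the norm, Corollary~\ref{cor:log} lowers the error to $(\gamma/\sqrt{\log(1/\gamma)})^{\alpha-r}$. For Besov spaces defined by traces, Theorem~\ref{thm:trace} gives the $L_2$ estimate for every $\alpha>0$ as soon as $s>1$.
\item Theorem~\ref{thm:exact} shows that the new rate is optimal on every smooth closed manifold. For Sobolev balls it identifies the exact constants in both the error and the norm.
\item If the tangent planes have modulus of continuity $\omega$, the norm bound acquires a factor $\Lambda(\gamma)^{(d-\varrho)/4}$, with $\Lambda$ given by \eqref{eq:Lambda}. Theorem~\ref{thm:rough} shows that this factor is sharp. In particular, \eqref{eq:LSY} can be achieved on all $C^{1,\omega}$ manifolds if and only if $\omega(t)=O(t^\kappa)$ for some $\kappa>0$.
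\item Theorem~\ref{thm:logistic} carries the unclipped logistic rate of \cite{LSY} over to rough manifolds with boundary. On smooth closed manifolds it replaces $(\log n)^{\varrho+1}$ in that rate by $(\log n)^{1-\varrho/4}$.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:approx} states the upper and lower bounds, Section~\ref{sec:logistic} treats classification, and Section~\ref{sec:concl} lists open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le\varrho<d$, $m:=d-\varrho$, $0<\gamma\le1$ and $L:=\log(e/\gamma)$. Positive constants $c,C$ may depend on the manifold and on fixed parameters, but not on the bandwidth or the target. The Fourier transform is unitary.

\subsection{Manifolds and Gaussian kernels}

A \emph{modulus} is either the constant $\omega\equiv1$ or a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. In both cases $\omega(t)/t$ is nonincreasing. Hence $\omega(t)\ge t$ on $[0,1]$ and $\omega(vt)\le(1+v)\omega(t)$ for $v\ge0$. Define
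\begin{equation}\label{eq:Lambda}
\Lambda(\gamma):=\frac{L}{\log\bigl(e/\omega(\gamma\sqrt L)\bigr)}\in[1,L].
\end{equation}
The function $\Lambda$ is bounded exactly when $\omega(t)=O(t^\kappa)$ for some $\kappa>0$. It equals $L$ for $\omega\equiv1$. For the modulus given by $2/\log(e^2/t)$ on $(0,1]$, it is of order $L/\log L$ as $\gamma\to0$.

A \emph{$C^{1,\omega}$ graph} is a set which, in suitable orthonormal coordinates $x=(x',x'')\in\R^\varrho\times\R^m$, has the form $\Gamma=\{(t,h(t)):t\in\R^\varrho\}$ with $h$ Lipschitz. Unless $\omega\equiv1$, we also require $h\in C^1$ and $\|Dh(t)-Dh(t')\|\le C\omega(|t-t'|)$. A nonempty compact set $X\subset\R^d$ is a \emph{$C^{1,\omega}$ manifold} if it is covered by open sets $U_1,\dots,U_J$ with
\[
X\cap U_\nu=\{x\in\Gamma_\nu\cap U_\nu:\pi_\nu x\in\overline{D_\nu}\}.
\]
Here $\Gamma_\nu$ is the $C^{1,\omega}$ graph of a map $h_\nu$, $\pi_\nu x=x'$ in its coordinates, and $D_\nu$ is either $\R^\varrho$ or a rotated Lipschitz epigraph in $\R^\varrho$. Thus $X$ may have a boundary with corners, and $\omega\equiv1$ describes manifolds that are locally Lipschitz graphs. We write $V$ for $\varrho$-dimensional Hausdorff measure.

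For $s=k+\kappa\ge1$ with $k\in\mathbb N_0$ and $0<\kappa\le1$, we say that $X$ is of class $C^s$ if the $h_\nu$ are locally $C^{k,\kappa}$. Every $X$ qualifies with $s=1$. If $s>1$, we may take $\omega$ to be a power, and then $\Lambda$ is bounded. We call $X$ \emph{smooth and closed} if the $h_\nu$ are $C^\infty$ and all $D_\nu=\R^\varrho$, and we then put $s=\infty$.

Let $\Hg(X)$ be the RKHS of $k_\gamma(x,y)=\exp(-|x-y|^2/\gamma^2)$ on $X$. Restriction from $\Hg(\R^d)$ does not increase norms, and each element of $\Hg(X)$ has an extension of the same norm. By \cite{SHS} and \cite[Section 4.4]{SC}, $\Hg(\R^d)$ consists of the entire functions, real on $\R^d$, for which
\begin{equation}\label{eq:fock}
\|g\|_{\Hg(\R^d)}^2=\Bigl(\frac{2}{\pi\gamma^2}\Bigr)^d\iint|g(x+iy)|^2e^{-4|y|^2/\gamma^2}dx\,dy
=(\gamma\sqrt\pi)^{-d}\int|\widehat g(\xi)|^2e^{\gamma^2|\xi|^2/4}d\xi
\end{equation}
is finite. The two expressions agree by Plancherel's theorem. The second one and the Cauchy--Schwarz inequality give
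\begin{equation}\label{eq:pointwise}
|g(x+iy)|\le e^{2|y|^2/\gamma^2}\|g\|_{\Hg},\qquad
|\nabla g(x)|\le\frac C\gamma\|g\|_{\Hg},\qquad
\|g\|_{L_2(\R^d)}^2\le(\gamma\sqrt\pi)^d\|g\|_{\Hg}^2 .
\end{equation}
For $1\le k<d$, Plancherel's theorem in the first $k$ variables and $1+u\le e^u$ give
\begin{equation}\label{eq:slices}
\int_{\R^k}\Bigl(\|g(t,\cdot)\|^2_{\Hg(\R^{d-k})}+\frac{\gamma^2}4\|\partial_{t_1}g(t,\cdot)\|^2_{\Hg(\R^{d-k})}\Bigr)dt\le(\gamma\sqrt\pi)^k\|g\|^2_{\Hg(\R^d)}.
\end{equation}

\subsection{Function spaces}

Choose $\varphi_\nu,\zeta_\nu\in C_c^\infty(U_\nu)$ with $\sum_\nu\varphi_\nu=1$ on $X$ and $\zeta_\nu=1$ on $\supp\varphi_\nu$. For a function $f$ on $X$, put $f_\nu(t):=(\varphi_\nu f)(t,h_\nu(t))$ for $t\in D_\nu$, with the value zero if this point is outside $U_\nu$. For $0\le r<s$ and $0<\alpha<s$, the norms of $f$ in $H^r(X)$ and $B^\alpha_{p,\infty}(X)$ are the sums of the corresponding norms of the $f_\nu$ on $D_\nu$. If $X$ is smooth and closed, all real $r$ are allowed, and these are the spaces used in \cite{LSY}. See \cite[Chapter 7]{Tr}.

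Let $v_\nu$ be the Stein extension of $f_\nu$ to $\R^\varrho$ \cite[Chapter VI]{St}, with $v_\nu=f_\nu$ if $D_\nu=\R^\varrho$. This extension is linear and bounded in all Sobolev norms of nonnegative integer order. By interpolation,
\begin{equation}\label{eq:extension}
\|v_\nu\|_{L_2(\R^\varrho)}\le C\|f\|_{L_2(X)},\qquad
\|v_\nu\|_{B^\alpha_{p,\infty}(\R^\varrho)}\le C\|f\|_{B^\alpha_{p,\infty}(X)}.
\end{equation}
By construction, $f=\sum_\nu\zeta_\nu\,(v_\nu\circ\pi_\nu)$ on $X$.

In the stated range of $r$, the space $H^r$ is invariant under $C^s$ coordinate changes and multipliers. We use two standard consequences. The map $v\mapsto\zeta_\nu\,(v\circ\pi_\nu)$ is bounded from $H^r(\R^\varrho)$ to $H^r(X)$, as it is from $L_p(\R^\varrho)$ to $L_p(X)$. Restriction is bounded from $C^k(\R^d)$ to $H^r(X)$ for integers $k\ge|r|+1$. Here the $C^k$ norm is the supremum of all derivatives of order at most $k$.

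\section{Optimal Gaussian approximation on manifolds}\label{sec:approx}

\subsection{Upper bounds}\label{sec:upper}

An entire function cannot be a cutoff in the usual sense. The next lemma provides a substitute, concentrated in a tube of width $\gamma\sqrt{\Lambda(\gamma)}$, whose growth in the imaginary directions is small compared with the weight in \eqref{eq:fock}.

\begin{lemma}\label{lem:cutoff}
Let $\Gamma$ be a $C^{1,\omega}$ graph, $N\in\mathbb N$ and $0<\eta\le1$. For every $0<\gamma\le1$ there is an entire function $\chi$, real on $\R^d$, such that
\begin{equation}\label{eq:cutoff}
|\chi(x+iy)|\le C\exp\Bigl(-\frac{c\dist(x,\Gamma)^2}{\gamma^2\Lambda(\gamma)}+\frac{\eta|y|^2}{\gamma^2}\Bigr),\qquad x,y\in\R^d,
\end{equation}
and $1-\chi$ agrees on $\Gamma$ with a function $\rho$ satisfying $\|\rho\|_{C^N(\R^d)}\le C\gamma^N$.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $\chi$ and $F$ be entire and real on $\R^d$. Suppose that $\chi$ satisfies \eqref{eq:cutoff} and that, in the coordinates of $\Gamma$,
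\begin{equation}\label{eq:mixed}
\int_{\R^\varrho}\sup_{x''\in\R^m}|F(x+iy)|^2dx'\le B^2e^{2T|y|},\qquad y\in\R^d.
\end{equation}
Then, with $C$ independent of $B,T\ge0$,
\[
\|\chi F\|_{\Hg(\R^d)}\le CB\,\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}\exp\Bigl(\frac{\gamma^2T^2}{8-6\eta}\Bigr).
\]
\end{lemma}

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[1+\eta,\infty)$. In any dimension, let $\Psi_\Omega$ be the Fourier multiplier $\psi(|\xi|/\Omega)$. With $\chi_\nu$ the cutoff of $\Gamma_\nu$, define the linear operator
\begin{equation}\label{eq:Q}
Q_{\gamma,\tau}f:=\sum_{\nu=1}^J\chi_\nu\cdot(\Psi_{1/\gamma}\zeta_\nu)\cdot\bigl((\Psi_{\tau/\gamma}v_\nu)\circ\pi_\nu\bigr),\qquad1\le\tau\le1/\gamma.
\end{equation}
The parameter $\tau$ is the ratio of the bandwidth to the finest scale of $f$ that is retained.

\begin{theorem}\label{thm:main}
Let $X$ be a $C^{1,\omega}$ manifold of class $C^s$, $1\le s\le\infty$. Let $0\le r<\alpha<s$, $2\le p\le\infty$ and $\varepsilon>0$. If $X$ is smooth and closed, any $\alpha>0$ and any real $r<\alpha$ are allowed. For suitable $N$ and $\eta$ there is a constant $C$ such that, for $0<\gamma\le1$ and $1\le\tau\le1/\gamma$,
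\begin{align}
\|Q_{\gamma,\tau}f\|_{\Hg(X)}&\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}e^{(1+\varepsilon)\tau^2/8}\|f\|_{L_2(X)},\label{eq:norm1}\\
\|Q_{\gamma,\tau}f\|_{\Hg(X)}&\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}\bigl(\|f\|_{L_2(X)}+\gamma^\alpha e^{(1+\varepsilon)\tau^2/8}\|f\|_{B^\alpha_{2,\infty}(X)}\bigr),\label{eq:norm2}\\
\|Q_{\gamma,\tau}f-f\|_{H^r(X)}&\le C(\gamma/\tau)^{\alpha-r}\|f\|_{B^\alpha_{2,\infty}(X)},\label{eq:err1}\\
\|Q_{\gamma,\tau}f-f\|_{L_p(X)}&\le C(\gamma/\tau)^{\alpha}\|f\|_{B^\alpha_{p,\infty}(X)}.\label{eq:err2}
\end{align}
\end{theorem}

For $\tau=1$ and bounded $\Lambda$, the estimates \eqref{eq:norm1} and \eqref{eq:err1} are those of \eqref{eq:LSY}, and \eqref{eq:err2} with $p=\infty$ is the uniform estimate of \cite{TWCD}. The choice $\varepsilon=1$ and $\tau=\sqrt{2\alpha L}$ improves both errors.

\begin{corollary}\label{cor:log}
In the setting of Theorem~\ref{thm:main}, there are linear operators $Q_\gamma$, $0<\gamma\le1$, with
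\begin{align*}
\|Q_\gamma f\|_{\Hg(X)}&\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}\bigl(\|f\|_{L_2(X)}+\gamma^{\alpha/2}\|f\|_{B^\alpha_{2,\infty}(X)}\bigr),\\
\|Q_\gamma f-f\|_{H^r(X)}&\le C\bigl(\gamma/\sqrt L\bigr)^{\alpha-r}\|f\|_{B^\alpha_{2,\infty}(X)},\\
\|Q_\gamma f-f\|_{L_p(X)}&\le C\bigl(\gamma/\sqrt L\bigr)^{\alpha}\|f\|_{B^\alpha_{p,\infty}(X)}.
\end{align*}
\end{corollary}

The condition $\alpha<s$ only serves to make the chartwise spaces meaningful. Beyond that range it is customary to define Besov regularity by traces from $\R^d$. See \cite{JW}. With that definition, the order of approximation is independent of the regularity of $X$. Self-intersections and arbitrary boundaries are allowed as well.

\begin{theorem}\label{thm:trace}
Let $X$ be a compact subset of a finite union of $C^{1,\omega}$ graphs, and let $\alpha>0$ be arbitrary. Let $f$ be the trace on $X$ of a function $F$ in the unit ball of $B^{\alpha+m/2}_{2,\infty}(\R^d)$. For every $0<\gamma\le1$ there is $g\in\Hg(X)$ with
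\[
\|g\|_{\Hg(X)}\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4},\qquad
\|g-f\|_{L_2(X)}\le C\bigl(\gamma/\sqrt L\bigr)^\alpha .
\]
\end{theorem}

\begin{remark}
Let $\Phi$ be continuous, integrable and positive definite on $\R^d$, with $\widehat\Phi(\xi)\ge ce^{-A^2|\xi|^2/4}$ for some $A>0$. Comparing the Fourier formulas for the two norms shows that the RKHS of $\Phi((x-y)/\gamma)$ contains $\mathcal H_{A\gamma}$, with an embedding constant independent of $\gamma$. Corollary~\ref{cor:log} and Theorem~\ref{thm:trace} therefore hold for these kernels too. They include the Mat\'ern kernels and the compactly supported Wendland kernels.
\end{remark}

\subsection{The exact approximation error}\label{sec:exact}

Here $X$ is smooth and closed. Let $(\phi_j)$ be a real orthonormal basis of $L_2(X)$ with $-\Delta_X\phi_j=\mu_j^2\phi_j$ and $\mu_j\ge0$. Since constants now matter, we use the equivalent spectral norms $\|f\|_{H^r(X)}^2=\sum_j(1+\mu_j^2)^r\langle f,\phi_j\rangle^2$. The lower bound comes from the decay of the spectral coefficients of RKHS functions.

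\begin{lemma}\label{lem:decay}
For $0<\eta<1$ and $M>0$ there is $C$ such that, for all $j$, $0<\gamma\le1$ and $g\in\Hg(X)$,
\[
|\langle g,\phi_j\rangle_{L_2(X)}|\le C\|g\|_{\Hg(X)}\Bigl(\gamma^{\varrho/2}e^{-(1-\eta)^3\gamma^2\mu_j^2/8}+(1+\mu_j)^{-M}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $X$ be smooth and closed, $\alpha>0$, $r<\alpha$, $b\ge0$ and $R>\pi^{-\varrho/4}$. As $\gamma\to0$,
\begin{equation}\label{eq:exact}
\sup_{\|f\|_{H^\alpha(X)}\le1}\ \inf_{\|g\|_{\Hg(X)}\le R\gamma^{-\varrho/2-b}}\|f-g\|_{H^r(X)}
=(1+o(1))\biggl(\frac{\gamma}{\sqrt{8(\alpha+b)\log(1/\gamma)}}\biggr)^{\alpha-r}.
\end{equation}
If $b=0$ and $0<R<\pi^{-\varrho/4}$, the left-hand side stays bounded away from zero.
\end{theorem}

Since $H^\alpha(X)\hookrightarrow B^\alpha_{2,\infty}(X)$, the $H^r(X)$ rate in Corollary~\ref{cor:log} is optimal. Allowing the norm to grow like any higher power of $1/\gamma$ changes only the constant.

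\begin{remark}
The vanishing term $\gamma^{\alpha/2}\|f\|_{B^\alpha_{2,\infty}(X)}$ cannot be deleted from Corollary~\ref{cor:log}. Take $f=\phi_j$ and $\gamma=A/\mu_j$, with $A$ a large constant and $j\to\infty$. If $\|g\|_{\Hg(X)}\le C\gamma^{-\varrho/2}\|f\|_{L_2(X)}$, then Lemma~\ref{lem:decay} gives $|\langle g,\phi_j\rangle|\le1/2$. Hence $\|f-g\|_{H^r(X)}\ge c\gamma^{\alpha-r}\|f\|_{B^\alpha_{2,\infty}(X)}$.
\end{remark}

\subsection{The regularity threshold}\label{sec:threshold}

The factor $\Lambda(\gamma)^{m/4}$ is needed by every approximation method, even for a constant target and an arbitrarily low polynomial accuracy.

\begin{theorem}\label{thm:rough}
Let $\omega$ be a modulus with $\omega(0)=0$, and let $\gamma_n\to0$. There are a connected $C^{1,\omega}$ manifold $X\subset\R^d$ of dimension $\varrho$ without boundary and a subsequence of $(\gamma_n)$ with the following property. For every $\alpha>0$ there is $c>0$ such that, for all sufficiently small $\gamma$ in the subsequence and all $g\in\Hg(X)$,
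\[
\|g-1\|_{L_2(X)}\le\gamma^\alpha\quad\Longrightarrow\quad\|g\|_{\Hg(X)}\ge c\,\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}.
\]
\end{theorem}

The manifold oscillates in such a way that an entire function close to one on $X$ must stay close to one on a fixed fraction of the tube of width $c\gamma\sqrt{\Lambda(\gamma)}$, unless it is very large nearby. The idea is suggested by the smooth non-pluripolar curves of Diederich and Forn{\ae}ss \cite{DF}. We construct the curve we need directly.

\begin{corollary}\label{cor:threshold}
Fix $0<\alpha<1$ and a modulus $\omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] On every $\varrho$-dimensional $C^{1,\omega}$ manifold $X\subset\R^d$, each $f\in B^\alpha_{2,\infty}(X)$ has approximants with $L_2(X)$ error $O(\gamma^\alpha)$ and $\Hg(X)$ norm $O(\gamma^{-\varrho/2})$.
\item[(ii)] $\omega(t)=O(t^\kappa)$ for some $\kappa>0$.
\end{enumerate}
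\end{corollary}

The modulus $2/\log(e^2/t)$ also shows that the exponent in the bound $\gamma^{-\varrho/2}L^{m/4}$, which holds on all Lipschitz manifolds in our sense, cannot be lowered even for $C^1$ manifolds.

\section{Application to Gaussian logistic classification}\label{sec:logistic}

Let $X$ be a $C^{1,\omega}$ manifold and $P$ a distribution on $X\times\{-1,1\}$. Write $\mathcal R(f):=\mathbb E_P\log(1+e^{-yf(x)})$, and let $\mathcal R^*$ be its infimum over measurable $f$. Given $n$ independent samples, let $\widehat f_{n,\lambda,\gamma}$ minimize the empirical logistic risk plus $\lambda\|f\|^2_{\Hg(X)}$. Let $\mathcal N_\gamma(\delta)$ be the covering number of the unit ball of $\Hg(X)$ at radius $\delta$ in the supremum norm.

We use the following oracle inequality from \cite[Section 4.3]{LSY}, which does not involve the geometry of $X$. Suppose that $\log\mathcal N_\gamma(\delta)\le A\delta^{-2q}$ for $\delta_0\le\delta\le1$, where $A\ge1$, $0<q\le1/2$ and $0<\delta_0\le1/4$. Then, for $0<\lambda\le1$, $t\ge1$ and $g\in\Hg(X)$, with probability at least $1-e^{-t}$,
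\begin{equation}\label{eq:oracle}
\mathcal R(\widehat f_{n,\lambda,\gamma})-\mathcal R^*\le C\Bigl[\mathcal R(g)-\mathcal R^*+\lambda\|g\|^2_{\Hg(X)}+\lambda+\frac{(A/n)^{2/(1+q)}+\delta_0^2+(t/n)^2}{\lambda}\Bigr],
\end{equation}
where $C$ is a numerical constant.

Put $a_X:=\varrho/2+1$ if $X$ is smooth and closed, and $a_X:=d+1$ otherwise.

\begin{proposition}\label{prop:entropy}
For every $N\in\mathbb N$ and all sufficiently small $\gamma$, $\ \log\mathcal N_\gamma(\gamma^N)\le C_N\gamma^{-\varrho}L^{a_X}$.
\end{proposition}

The exponent $d+1$ comes from the usual piecewise Taylor approximation, as in \cite{VZ09}. The exponent $\varrho/2+1$ follows from Lemma~\ref{lem:decay} and replaces the exponent $\varrho+1$ used in \cite{YD,LSY}.

\begin{theorem}\label{thm:logistic}
Let $\omega(t)=O(t^\kappa)$ for some $\kappa>0$. Suppose that the marginal of $P$ has a density in $L_p(X)$, $2\le p\le\infty$. Suppose also that the log-odds are almost surely finite and equal to a function $f^*$ of smoothness $\alpha$ in the sense of Corollary~\ref{cor:log} or Theorem~\ref{thm:trace}. Set $\beta:=2\alpha(1-1/p)$ and
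\[
h_n:=\Bigl(\frac{(\log n)^{a_X-3\varrho/4}}n\Bigr)^{\frac2{2\beta+3\varrho}},\qquad\gamma_n:=h_n\sqrt{\log n},\qquad\lambda_n:=h_n^\beta\gamma_n^\varrho .
\]
For fixed $t\ge1$ and all large $n$, with probability at least $1-e^{-t}$,
\[
\mathcal R(\widehat f_{n,\lambda_n,\gamma_n})-\mathcal R^*\le C\Bigl(\frac{(\log n)^{a_X-3\varrho/4}}n\Bigr)^{\frac{2\beta}{2\beta+3\varrho}} .
\]
The constant may depend on $t$ and on the norms of $f^*$ and of the density.
\end{theorem}

On a smooth closed manifold, $a_X-3\varrho/4=1-\varrho/4$, whereas \cite{LSY} has $\varrho+1$ for the same estimator. We make no minimax claim for this rate. The clipped predictor of \cite{LSY} has a better power of $n$.

\section{Conclusions}\label{sec:concl}

With a norm of the intrinsic order $\gamma^{-\varrho/2}$, the Gaussian RKHS resolves functions on a manifold down to the scale $\gamma/\sqrt{\log(1/\gamma)}$. On smooth closed manifolds it resolves no finer scale. The geometric assumption behind the intrinsic norm is H\"older continuity of the tangent planes, and a Lipschitz boundary costs only a constant.

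Several questions remain. Our operators use an atlas, unlike those of \cite{LSY}, and we have not tracked how the nonasymptotic constants depend on $d$. We have proved \eqref{eq:exact} only for smooth closed manifolds. Theorem~\ref{thm:rough} concerns the worst manifold in a class along a sequence of bandwidths, and it would be interesting to express the optimal norm on a given manifold through its flatness at each scale.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
For $\gamma$ bounded away from zero we can take $\chi=0$, so let $\gamma$ be small. It suffices to prove \eqref{eq:cutoff} and
\begin{equation}\label{eq:near}
|1-\chi(z)|\le C\gamma^{3N},\qquad z\in\CC^d,\quad\dist(z,\Gamma)\le2\gamma^2 .
\end{equation}
Indeed, multiply $1-\chi$ by a smooth function that equals one on $\Gamma$, vanishes outside the $\gamma^2$-neighborhood of $\Gamma$, and has $k$th derivatives $O(\gamma^{-2k})$. By Cauchy's estimates, the product $\rho$ has $C^N$ norm $O(\gamma^N)$.

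Write $D(x):=\dist(x,\Gamma)$ and $z^2:=\sum_kz_k^2$. For $z=x+iy$ and real $w$,
\begin{equation}\label{eq:modulus}
\bigl|e^{-(z-w)^2/\sigma^2}\bigr|=e^{-|x-w|^2/\sigma^2}e^{|y|^2/\sigma^2}.
\end{equation}

For $\omega\equiv1$ we use the familiar truncation to a neighborhood of logarithmic width. Compare \cite[Appendix F.5]{HL}. Let $\sigma=\gamma/\sqrt\eta$ and
\[
\chi(z):=(\sigma\sqrt\pi)^{-d}\int_{\{D(w)\le A\sigma\sqrt L\}}e^{-(z-w)^2/\sigma^2}dw .
\]
The normalized Gaussian has mass at most $2^{d/2}e^{-R^2/(2\sigma^2)}$ outside the ball of radius $R$. Hence $|\chi(z)|\le e^{|y|^2/\sigma^2}$ everywhere, and $|\chi(z)|\le Ce^{-D(x)^2/(8\sigma^2)+|y|^2/\sigma^2}$ if $D(x)\ge2A\sigma\sqrt L$. This gives \eqref{eq:cutoff} with $\Lambda=L$. The normalized integral over all of $\R^d$ equals one for every $z$, so the same tail bound gives \eqref{eq:near} when $A$ is a large constant. From now on, let $\omega(0)=0$.

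\emph{Step 1: a first approximation.} For small $\sigma>0$, define the entire function
\[
u(z):=(\sigma\sqrt\pi)^{-\varrho}\int_{\R^\varrho}e^{-(z-w(t))^2/\sigma^2}\mathcal J(t)\,dt,\qquad w(t):=(t,h(t)),
\]
where $\mathcal J=\det(I+Dh^\top Dh)^{1/2}$ is the bounded area element. Since $2|x-w(t)|^2\ge D(x)^2+|x'-t|^2$, \eqref{eq:modulus} gives
\begin{equation}\label{eq:u-decay}
|u(x+iy)|\le Ce^{-D(x)^2/(2\sigma^2)+|y|^2/\sigma^2}.
\end{equation}
Thus $|\nabla u|\le C/\sigma$ for $|y|\le\sigma$, and there is a constant $A_0$ such that $u(x)\le1$ when $D(x)\ge A_0\sigma$.

Suppose that $D(x)\le A_0\sigma$, and let $w(t_0)$ be a point of $\Gamma$ nearest to $x$. Let $w_0$ be the affine Taylor polynomial of $w$ at $t_0$. The vector $x-w(t_0)$ is normal to the tangent plane. Therefore, replacing $w(t)$ and $\mathcal J(t)$ by $w_0(t)$ and $\mathcal J(t_0)$ turns $u(x)$ into $e^{-D(x)^2/\sigma^2}$. With $v:=|t-t_0|/\sigma$,
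\[
|\mathcal J(t)-\mathcal J(t_0)|\le C(1+v)\omega(\sigma),\qquad|w(t)-w_0(t)|\le C\sigma v(1+v)\omega(\sigma).
\]
All points of the segment from $w_0(t)$ to $w(t)$ have first component $t$, and $|x'-t_0|\le A_0\sigma$. On this segment, $e^{-|x-\cdot|^2/\sigma^2}$ and $\sigma$ times its gradient are therefore bounded by $Ce^{-v^2/4}$. Integration in $t$ gives $|u(x)-e^{-D(x)^2/\sigma^2}|\le C\omega(\sigma)$. For small $\sigma$ we conclude that
\begin{equation}\label{eq:u-range}
0\le u\le17/16\ \text{ on }\R^d,\qquad|u-1|\le C\omega(\sigma)\ \text{ on }\Gamma .
\end{equation}

\emph{Step 2: an amplifying polynomial.} For an integer $K\ge1$, let
\[
P_K(w):=c_K\int_0^w\bigl(4t(1-t)\bigr)^{K-1}dt,
\]
where $c_K\le C\sqrt K$ is chosen so that $P_K(1)=1$. This is the classical polynomial used to sharpen filters \cite{KH}. For all $w\in\CC$,
\begin{equation}\label{eq:P1}
1-P_K(w)=P_K(1-w),\qquad|P_K(w)|\le\bigl(C|w|(1+|w|)\bigr)^K .
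\end{equation}
We also claim that
\begin{equation}\label{eq:P2}
|P_K(w)|\le Ce^{13K(\operatorname{Im}w)^2},\qquad-1/8\le\operatorname{Re}w\le9/8 .
\end{equation}
On $[0,1]$ we have $0\le P_K\le1$, and on the rest of $[-1/8,9/8]$ we have $|4t(1-t)|\le9/16$. So $|P_K|\le C$ on this interval. If $2t-1=a+ib$ with $|a|\le5/4$, then
\[
|4t(1-t)|^2=(1-a^2)^2+2(1+a^2)b^2+b^4\le1+6b^2+b^4\le e^{6b^2}.
\]
The vertical segment from $\operatorname{Re}w$ to $w$ thus contributes at most $C\sqrt K\,|\operatorname{Im}w|\,e^{12K(\operatorname{Im}w)^2}$. This proves \eqref{eq:P2}.

\emph{Step 3: composition.} Set $\chi:=P_K\circ u$. We show that
\begin{equation}\label{eq:chi}
|\chi(x+iy)|\le C\exp\Bigl(-\frac{D(x)^2}{4\sigma^2}+\frac{C_1K|y|^2}{\sigma^2}\Bigr),
\end{equation}
where $C$ and $C_1\ge1$ depend only on $\Gamma$. By \eqref{eq:u-decay} and \eqref{eq:P1}, for some $C_2\ge1$,
\begin{equation}\label{eq:chi-crude}
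|\chi(x+iy)|\le\bigl(C_2e^{-D(x)^2/(2\sigma^2)+2|y|^2/\sigma^2}\bigr)^K .
\end{equation}
This proves \eqref{eq:chi} if $D(x)^2\ge4\sigma^2\log C_2$. For the remaining $x$ it is enough to show $|\chi|\le Ce^{C_1K|y|^2/\sigma^2}$. Choose $c_0>0$ so that $|u(x+iy)-u(x)|\le C|y|/\sigma\le1/16$ for $|y|\le c_0\sigma$. For these $y$, the bound follows from \eqref{eq:u-range} and \eqref{eq:P2}. For $|y|>c_0\sigma$, it follows from \eqref{eq:chi-crude} with $C_1\ge2+c_0^{-2}\log C_2$.

Now take $K:=\lceil6N\Lambda(\gamma)\rceil$ and $\sigma:=\gamma\sqrt{C_1K/\eta}$. Then $\gamma\le\sigma\le C\gamma\sqrt L$, and \eqref{eq:chi} becomes \eqref{eq:cutoff}. Put $\theta:=\omega(\gamma\sqrt L)\ge\gamma$. If $\dist(z,\Gamma)\le2\gamma^2$, then \eqref{eq:u-range} and the gradient bound give $|1-u(z)|\le C(\omega(\sigma)+\gamma)\le C\theta$. Since $\theta\to0$ as $\gamma\to0$, \eqref{eq:P1} yields
\[
|1-\chi(z)|\le(C\theta)^K\le(\theta/e)^{K/2}\le e^{-3N\Lambda(\gamma)\log(e/\theta)}=e^{-3NL}
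\]
for small $\gamma$. This proves \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Since $h$ is Lipschitz, $\dist(x,\Gamma)\ge c|x''-h(x')|$. Integrating first in $x''$ and then in $x'$ gives
\[
\int_{\R^d}|(\chi F)(x+iy)|^2dx\le CB^2\gamma^m\Lambda(\gamma)^{m/2}e^{2T|y|+2\eta|y|^2/\gamma^2}.
\]
Insert this in \eqref{eq:fock} and use $2T|y|\le(4-3\eta)|y|^2/\gamma^2+\gamma^2T^2/(4-3\eta)$. The remaining integral is $\int e^{-\eta|y|^2/\gamma^2}dy=C\gamma^d$, and $\gamma^{-2d}\gamma^m\gamma^d=\gamma^{-\varrho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Omega:=\tau/\gamma\le\gamma^{-2}$ and $\widetilde\zeta_\nu:=\Psi_{1/\gamma}\zeta_\nu$. Summing dyadic frequency blocks gives the standard Euclidean estimates
\begin{equation}\label{eq:jackson}
\|v-\Psi_\Omega v\|_{H^r}\le C\Omega^{r-\alpha}\|v\|_{B^\alpha_{2,\infty}},\qquad
\|v-\Psi_\Omega v\|_{L_p}\le C\Omega^{-\alpha}\|v\|_{B^\alpha_{p,\infty}}.
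\end{equation}

We first bound the norm. Since $\widehat{\zeta_\nu}$ is integrable, $|\widetilde\zeta_\nu(x+iy)|\le Ce^{2|y|/\gamma}$. If $w\in L_2(\R^\varrho)$ has spectrum in the ball of radius $(1+\eta)\Omega$, then by Plancherel's theorem $F=\widetilde\zeta_\nu\,(w\circ\pi_\nu)$ satisfies \eqref{eq:mixed} with $B=C\|w\|_{L_2}$ and $\gamma T=(1+\eta)\tau+2$. Fix $\eta$ so small that $(1+\eta)^2/(8-6\eta)<(1+\varepsilon)/8$. Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:piece}
\|\chi_\nu\widetilde\zeta_\nu\,(w\circ\pi_\nu)\|_{\Hg(\R^d)}\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}e^{(1+\varepsilon)\tau^2/8}\|w\|_{L_2}.
\end{equation}
Taking $w=\Psi_\Omega v_\nu$ and using \eqref{eq:extension} proves \eqref{eq:norm1}. For \eqref{eq:norm2}, apply \eqref{eq:piece} with $\tau=1$ to $\Psi_{1/\gamma}v_\nu$, and with the given $\tau$ to $(\Psi_\Omega-\Psi_{1/\gamma})v_\nu$. By \eqref{eq:jackson}, the latter function has $L_2$ norm at most $C\gamma^\alpha\|f\|_{B^\alpha_{2,\infty}(X)}$.

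For the error, fix an integer $k\ge|r|+1$, put $N_0:=2(\alpha+|r|)+1$, and take $N\ge N_0+2k+\varrho$. Let $\rho_\nu$ be the function associated with $\chi_\nu$ in Lemma~\ref{lem:cutoff}. Because $X\cap\supp\zeta_\nu\subset\Gamma_\nu$,
\[
\chi_\nu\widetilde\zeta_\nu-\zeta_\nu=\chi_\nu(\widetilde\zeta_\nu-\zeta_\nu)-\rho_\nu\zeta_\nu\qquad\text{on }X.
\]
Cauchy's estimates give $\|\chi_\nu\|_{C^k}\le C\gamma^{-k}$, and the rapid decay of $\widehat{\zeta_\nu}$ gives $\|\widetilde\zeta_\nu-\zeta_\nu\|_{C^k}\le C\gamma^{N+k}$. So the right-hand side has $C^k(\R^d)$ norm $O(\gamma^N)$. Moreover, $\|\Psi_\Omega v_\nu\|_{C^k}\le C\Omega^{k+\varrho/2}\|v_\nu\|_{L_2}\le C\gamma^{-2k-\varrho}\|f\|_{L_2(X)}$. It follows that, on $X$,
\begin{equation}\label{eq:identity}
Q_{\gamma,\tau}f-f=\sum_\nu\zeta_\nu\,\bigl((\Psi_\Omega v_\nu-v_\nu)\circ\pi_\nu\bigr)+Z,\qquad\|Z\|_{C^k(\R^d)}\le C\gamma^{N_0}\|f\|_{L_2(X)}.
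\end{equation}
As $\gamma^{N_0}\le\Omega^{-\alpha-|r|}$, the estimates \eqref{eq:err1} and \eqref{eq:err2} follow from \eqref{eq:jackson}, \eqref{eq:extension} and the mapping properties in Section~\ref{sec:prelim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For small $\gamma$, the number $\tau=\sqrt{2\alpha L}$ lies in $[1,1/\gamma]$ and $\gamma^\alpha e^{\tau^2/4}=(e\gamma)^{\alpha/2}$. Apply Theorem~\ref{thm:main} with $\varepsilon=1$. For the other $\gamma$, take $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
If $G\in L_2(\R^d)$ has spectrum in the ball of radius $T$, then Fourier inversion in $x''$ and Plancherel's theorem show that $G$ satisfies \eqref{eq:mixed} with $B=CT^{m/2}\|G\|_{L_2}$, in any orthonormal coordinates. In particular, $\|G\|_{L_2(X)}\le CT^{m/2}\|G\|_{L_2(\R^d)}$.

Write $F=\sum_{j\ge0}F_j$, where $F_0$ has spectrum in $|\xi|\le1$ and $F_j$ in $2^{j-1}<|\xi|\le2^j$. Then $2^{jm/2}\|F_j\|_{L_2(\R^d)}\le C2^{-j\alpha}$. So the series converges in $L_2(X)$, and its sum is the trace $f$. We may assume that $\gamma$ is small, since otherwise $g=0$ suffices.

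Let $\chi_1,\dots,\chi_J$ be the cutoffs of graphs $\Gamma_1,\dots,\Gamma_J$ that cover $X$. We take $N\ge\alpha+1$, and $\eta\le1/J$ so small that $(1+\eta)^2/(8-6J\eta)\le1/4$. Put $\Omega:=\sqrt{2\alpha L}/\gamma$ and
\[
\chi:=1-\prod_{\nu}(1-\chi_\nu)=\sum_\nu\chi_\nu\prod_{\nu'<\nu}(1-\chi_{\nu'}),\qquad g:=\chi\,\Psi_\Omega F .
\]
The $\nu$th summand satisfies \eqref{eq:cutoff} for $\Gamma_\nu$, with $J\eta$ in place of $\eta$. Apply Lemma~\ref{lem:product} to each $\Psi_\Omega F_j$ with $T=\min\{2^j,(1+\eta)\Omega\}$. This gives
\[
\|g\|_{\Hg}\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}\Bigl(\sum_{2^j\le1/\gamma}2^{-j\alpha}+e^{\alpha L/2}\sum_{2^j>1/\gamma}2^{-j\alpha}\Bigr)\le C\gamma^{-\varrho/2}\Lambda(\gamma)^{m/4}.
\]
Finally, $|1-\chi|\le C\gamma^N$ on $X$, so $\|g-f\|_{L_2(X)}\le C\gamma^N+C\sum_{2^j>\Omega}2^{-j\alpha}\le C\Omega^{-\alpha}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}

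In this subsection $X$ is smooth and closed. We use Weyl's law $\#\{j:\mu_j\le T\}\sim c_XT^\varrho$. Let
\[
T_\gamma f:=(\gamma\sqrt\pi)^{-\varrho}\int_Xk_\gamma(\cdot,y)f(y)\,dV(y).
\]
By the stability theorem and the lowest order of the expansion in \cite[Section 3]{LSY}, for every real $t$,
\begin{equation}\label{eq:T1}
\|T_\gamma f\|_{H^t(X)}\le C_t\|f\|_{H^t(X)},\qquad\|T_\gamma f-f\|_{L_2(X)}\le C\gamma^2\|f\|_{H^2(X)}.
\end{equation}
The reproducing property gives $\langle g,f\rangle_{L_2(X)}=(\gamma\sqrt\pi)^\varrho\langle g,T_\gamma f\rangle_{\Hg(X)}$. With $L_2(X)$ inner products, it follows that
\begin{equation}\label{eq:T2}
\|T_\gamma f\|^2_{\Hg(X)}=(\gamma\sqrt\pi)^{-\varrho}\langle T_\gamma f,f\rangle,\qquad
|\langle g,f\rangle|\le(\gamma\sqrt\pi)^{\varrho/2}\langle T_\gamma f,f\rangle^{1/2}\|g\|_{\Hg(X)}.
\end{equation}

For $\xi\in\R^d$, let $\xi^\top(x)$ be its orthogonal projection onto the tangent space at $x$. The next lemma is a version of the standard nonstationary phase argument.

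\begin{lemma}\label{lem:phase}
Let $\varphi\in C^\infty(X)$ and $c_0,M>0$. If $\bigl|\mu_j^2-|\xi^\top|^2\bigr|\ge c_0(\mu_j+|\xi|)^2$ on $\supp\varphi$, then
\[
\Bigl|\int_Xe^{i\xi\cdot x}\varphi\,\phi_j\,dV\Bigr|\le C_{\varphi,c_0,M}(1+\mu_j+|\xi|)^{-M}.
\]
\end{lemma}

\begin{proof}
We may assume $A:=\mu_j+|\xi|\ge1$. With $S:=\mu_j^2-|\xi^\top|^2$, every smooth $a$ satisfies
\[
(\Delta_X+\mu_j^2)(e^{i\xi\cdot x}a)=e^{i\xi\cdot x}(Sa+\mathcal Da),\qquad
\mathcal Da:=2i\langle\xi^\top,\nabla a\rangle+ia\,\Delta_X(\xi\cdot x)+\Delta_Xa .
\]
The left-hand side is orthogonal to $\phi_j$. Taking $a=\varphi/S$, extended by zero, shows that the integral is unchanged when $\varphi$ is replaced by $-\mathcal D(\varphi/S)$. The function $S/A^2$ is bounded in every $C^k(X)$ and has modulus at least $c_0$ on $\supp\varphi$. Thus the new amplitude is supported in $\supp\varphi$ and has $C^k$ norm at most $C_kA^{-1}\|\varphi\|_{C^{k+2}}$. Repeat the replacement $\lceil M\rceil$ times.
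\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Extend $g$ to $\R^d$ with the same norm, and put $I(\xi):=\int_Xe^{i\xi\cdot x}\phi_j\,dV$. Fourier inversion and \eqref{eq:fock} give
\[
|\langle g,\phi_j\rangle|^2\le C\|g\|^2_{\Hg(X)}\,\gamma^d\int e^{-\gamma^2|\xi|^2/4}|I(\xi)|^2d\xi .
\]
On $|\xi|\le(1-\eta)\mu_j$, Lemma~\ref{lem:phase} applies with $\varphi=1$. This region contributes at most $C(1+\mu_j)^{-2M}$ to $\gamma^d$ times the integral. The other region contributes at most $e^{-(1-\eta)^3\gamma^2\mu_j^2/4}$ times
\[
\gamma^d\int e^{-\eta\gamma^2|\xi|^2/4}|I(\xi)|^2d\xi=C\gamma^\varrho\langle T_{\sqrt\eta\,\gamma}\phi_j,\phi_j\rangle\le C\gamma^\varrho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\Omega_*:=\sqrt{8(\alpha+b)\log(1/\gamma)}/\gamma$ and fix $0<\delta<1$.

\emph{Lower bound.} For small $\gamma$, Weyl's law provides $\mu_j\in[(1+\delta)\Omega_*,(1+2\delta)\Omega_*]$. Let $f:=(1+\mu_j^2)^{-\alpha/2}\phi_j$, and choose $\eta$ with $\kappa:=(1-\eta)^3(1+\delta)^2>1$. By Lemma~\ref{lem:decay} with $M$ large, every admissible $g$ satisfies
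\[
|\langle g,\phi_j\rangle|\le C\bigl(\gamma^{\kappa(\alpha+b)-b}+\gamma^{M-\varrho/2-b}\bigr)=o(\mu_j^{-\alpha}).
\]
The $j$th coefficient alone gives $\|f-g\|_{H^r(X)}\ge(1-o(1))((1+2\delta)\Omega_*)^{r-\alpha}$.

\emph{Upper bound.} Let $\Pi_T$ be the spectral projection onto $\{\mu_j\le T\}$. Fix $\varepsilon>0$ with $(1+\varepsilon)^3(1-\delta)^2<1$. Build the operators \eqref{eq:Q} from an atlas with $\|Dh_\nu\|\le\varepsilon$ over $X\cap U_\nu$. We claim that, for small $\gamma$, $1/\gamma\le T\le\gamma^{-3/2}$ and $w=\Pi_Tw$, the function $g=Q_{\gamma,(1+\varepsilon)\gamma T}w$ satisfies
\begin{equation}\label{eq:reproduce}
\|g\|_{\Hg(X)}\le C\gamma^{-\varrho/2}e^{(1+\varepsilon)^3\gamma^2T^2/8}\|w\|_{L_2(X)},\qquad\|g-w\|_{H^r(X)}\le C\gamma^{N_0}\|w\|_{L_2(X)},
\end{equation}
with $N_0$ as in \eqref{eq:identity}. The first bound is \eqref{eq:norm1}. For the second, the chart functions $v_\nu$ of $w$ have Fourier transforms
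\[
\widehat{v_\nu}(\xi')=(2\pi)^{-\varrho/2}\int_Xe^{-i\xi\cdot x}\,\frac{\varphi_\nu}{\mathcal J_\nu}\,w\,dV,\qquad\xi=(\xi',0),
\]
where $\mathcal J_\nu$ is the area element. Testing $\xi$ against the tangent vector $(\xi',Dh_\nu\xi')$ gives $|\xi^\top|^2\ge|\xi|^2/(1+\varepsilon^2)$ on $X\cap U_\nu$. If $|\xi|\ge(1+\varepsilon)T$ and $\mu_j\le T$, then $\mu_j^2\le|\xi|^2/(1+\varepsilon)^2$, so Lemma~\ref{lem:phase} applies. Expanding $w$ in its $O(T^\varrho)$ eigenfunctions, we obtain $|\widehat{v_\nu}(\xi')|\le C_MT^{\varrho/2}|\xi'|^{-M}\|w\|_{L_2(X)}$ for these $\xi'$ and every $M$. Hence $\|\Psi_{(1+\varepsilon)T}v_\nu-v_\nu\|_{H^r}\le C\gamma^{N_0}\|w\|_{L_2(X)}$, and \eqref{eq:identity} proves the claim.

Now let $\|f\|_{H^\alpha(X)}\le1$, fix a large $A$, and put $T:=(1-\delta)\Omega_*$. Decompose
\[
\Pi_Tf=f_0+f_1+f_2,\qquad f_0:=\Pi_Af,\quad f_1:=(\Pi_{1/\gamma}-\Pi_A)f,\quad f_2:=(\Pi_T-\Pi_{1/\gamma})f .
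\]
All estimates below are uniform in $f$. Since $\|f_1\|_{L_2(X)}\le A^{-\alpha}$ and $\|f_2\|_{L_2(X)}\le\gamma^\alpha$, we can apply \eqref{eq:reproduce} at the levels $1/\gamma$ and $T$. This gives approximants $g_1,g_2$ with $H^r(X)$ errors $O(\gamma^{N_0})$ and
\[
\|g_1\|_{\Hg(X)}\le CA^{-\alpha}\gamma^{-\varrho/2},\qquad
\|g_2\|_{\Hg(X)}\le C\gamma^{-\varrho/2+\alpha-(1+\varepsilon)^3(1-\delta)^2(\alpha+b)}=o(\gamma^{-\varrho/2-b}),
\]
where $C$ is independent of $A$.

For fixed $A$, \eqref{eq:T1} shows that $f_0-T_\gamma f_0$ is bounded in $H^{\alpha+1}(X)$ and tends to zero in $L_2(X)$. Theorem~\ref{thm:main}, with $\tau=1$ and smoothness $\alpha+1$, approximates this difference by a function $g_0$ of norm $o(\gamma^{-\varrho/2})$ with $H^r(X)$ error $O(\gamma^{\alpha+1-r})$. By \eqref{eq:T1} and \eqref{eq:T2}, $\|T_\gamma f_0\|_{\Hg(X)}\le(\pi^{-\varrho/4}+o(1))\gamma^{-\varrho/2}$.

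Choose $A$ with $\pi^{-\varrho/4}+CA^{-\alpha}<R$. Then $g:=T_\gamma f_0+g_0+g_1+g_2$ is admissible for small $\gamma$, and
\[
\|f-g\|_{H^r(X)}\le\|f-\Pi_Tf\|_{H^r(X)}+o(\Omega_*^{r-\alpha})\le(1+o(1))((1-\delta)\Omega_*)^{r-\alpha}.
\]
Since $\delta$ is arbitrary, \eqref{eq:exact} follows.

Finally, let $b=0$ and $R<\pi^{-\varrho/4}$, and take the constant $f=V(X)^{-1/2}$. By \eqref{eq:T1} and \eqref{eq:T2}, every admissible $g$ has $\|f-g\|_{H^r(X)}\ge1-|\langle g,f\rangle|\ge1-R\pi^{\varrho/4}-o(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:threshold}}

Write $\DD_a:=\{z\in\CC:|z|\le a\}$. For $q\ge4$, let $E_q:=\{\sum_{k\ge1}\epsilon_kq^{-k}:\epsilon_k\in\{0,1\}\}$. The first lemma is a case of the classical two-constants theorem, which we prove for completeness.

\begin{lemma}\label{lem:cantor}
For $q\ge4$, $k_0\in\mathbb N_0$ and $0<\delta<1$, there is $a\in(0,1)$ with the following property. If $F$ is entire on $\CC$, $|F|\le1$ on $\DD_2$, and $|F|\le A\le1$ on $q^{-k_0}E_q$, then $|F|\le A^{1-\delta}$ on $\DD_a$.
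\end{lemma}

\begin{proof}
Let $F\not\equiv0$ be entire and $M:=\max_{\DD_2}|F|$. On $|z|<2$, the function $\log(M/|F|)$ is the sum of a nonnegative harmonic function and the Green functions with poles at the zeros of $F$. Let $\mathfrak m$ be the uniform probability measure on $E_q$. It gives mass $O(t^{\log2/\log q})$ to discs of radius $t$, so its Green potential is bounded.

Each summand $U$ satisfies $\int U\,d\mathfrak m\le C\,U(z)$ for $z\in\DD_1$, with $C=C(q)>1$. If $U$ is harmonic in $|z|<3/2$, this is Harnack's inequality. Otherwise the pole lies in that disc, the integral is bounded above, and $U$ is bounded below on $\DD_1$. Summing and putting $\kappa:=1/C$, we obtain
\[
\max_{\DD_1}|F|\le\bigl(\max_{E_q}|F|\bigr)^\kappa M^{1-\kappa}.
\]
For $k\ge k_0$, apply this to $F(q^{-k}\cdot)$ and note that $q^{-k}E_q\subset q^{-k_0}E_q$. The numbers $M_k:=\max_{|z|\le2q^{-k}}|F(z)|$ satisfy $M_{k_0}\le1$ and $M_{k+1}\le A^\kappa M_k^{1-\kappa}$. Hence $M_{k_0+n}\le A^{1-(1-\kappa)^n}$, and it remains to take $n$ large.
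\end{proof}

\begin{lemma}\label{lem:profile}
There is a $1$-periodic $C^{1,1}$ map $H:\R\to[0,1]^m$ with the following property. For each $0<\delta<1$ there is $a\in(0,1)$ such that every entire $G$ on $\CC^{1+m}$ satisfies
\[
\max_{\DD_a^{1+m}}|G|\le\Bigl(\max_{0\le t\le1}|G(t,H(t))|\Bigr)^{1-\delta}\Bigl(\max_{\DD_3^{1+m}}|G|\Bigr)^{\delta}.
\]
\end{lemma}

\begin{proof}
Let $q:=2^{m+2}$. For binary digits $\epsilon_{k,l}$ with $k\ge1$ and $0\le l\le m$, set
\[
t=\sum_{k\ge1}q^{-k}\sum_{l=0}^m2^l\epsilon_{k,l},\qquad H_l(t):=\sum_{k\ge1}\epsilon_{k,l}\,q^{-2k},\quad1\le l\le m .
\]
These points $t$ form a compact set $E\subset[0,1/2)$, and their base-$q$ digits are less than $q/2$. If the digits of $t$ and $t'$ first differ at place $k$, then $|t-t'|\ge q^{-k}/2$ and $|H_l(t)-H_l(t')|\le2q^{-2k}$. Thus $H$ is well defined on $E$, and its periodic extension satisfies $|H(t)-H(t')|\le C|t-t'|^2$ on $E+\mathbb Z$.

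On each complementary interval, define $H$ by cubic interpolation with zero slopes at the endpoints. The quadratic bound gives $|H''|\le C$ there, uniformly over the intervals. It also gives $|H(t)-H(t')|\le C|t-t'|^2$ for $t\in\R$ and $t'\in E+\mathbb Z$. Hence $H'$ exists and vanishes on $E+\mathbb Z$, and $H'$ is Lipschitz on $\R$.

Normalize $\max_{\DD_3^{1+m}}|G|=1$, let $A:=\max_{0\le t\le1}|G(t,H(t))|$, and choose $\delta'>0$ with $(1-\delta')^{m+1}\ge1-\delta$. Let $a_0$ be given by Lemma~\ref{lem:cantor} for $(q,0,\delta')$, and choose $k_0$ with $q^{-k_0}\le a_0$. A point $y\in(q^{-2k_0}E_{q^2})^m$ prescribes the digits $\epsilon_{k,l}$ with $l\ge1$, and they vanish for $k\le k_0$. The digits $\epsilon_{k,0}$ remain free. Therefore $H=y$ on a translate $t_y+E_q\subset E$ with $0\le t_y\le a_0/2$. Lemma~\ref{lem:cantor}, applied to $z\mapsto G(t_y+z,y)$, gives
\[
|G(z,y)|\le A^{1-\delta'},\qquad|z|\le a_0/2,\quad y\in(q^{-2k_0}E_{q^2})^m .
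\]
Now apply Lemma~\ref{lem:cantor} for $(q^2,k_0,\delta')$ in the variables $y_1,\dots,y_m$ in turn. Each application replaces one Cantor set by a fixed disc about the origin and multiplies the exponent by $1-\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $X_0$ be a connected smooth closed $\varrho$-dimensional manifold with $X_0\cap[-3,3]^d=[-3,3]^\varrho\times\{0\}$. A large flattened sphere in $\R^{\varrho+1}$ will do. If $\Lambda(\gamma_n)$ has a bounded subsequence, take $X=X_0$ and apply \eqref{eq:T2} with $f=1$. So assume that $\Lambda(\gamma_n)\to\infty$.

\emph{Step 1: the manifold.} Put $L_n:=\log(e/\gamma_n)$, $\ell_n:=\gamma_n\sqrt{L_n}$ and $\theta_n:=\omega(\ell_n)=e^{1-L_n/\Lambda(\gamma_n)}$. Then $\theta_n\to0$ and $\theta_n/\ell_n\to\infty$. Pass to a subsequence with $\theta_1\le1/2$ and
\begin{equation}\label{eq:sparse}
\theta_{n+1}\le\frac{\theta_n}2,\qquad\frac{\theta_{n+1}}{\ell_{n+1}}\ge\frac{2\theta_n}{\ell_n},\qquad\ell_{n+1}\le\gamma_n^2,\qquad\ell_n^2\sum_{k<n}\frac{\theta_k}{\ell_k}\le\gamma_n^{3/2}.
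\end{equation}
With $H$ from Lemma~\ref{lem:profile}, define $h(t):=\sum_n\theta_n\ell_nH(t/\ell_n)\in[0,1]^m$. This map is $C^1$ with bounded derivative. For $u:=|t-t'|>0$, the first two conditions in \eqref{eq:sparse} and the monotonicity of $\omega(u)$ and $\omega(u)/u$ give
\[
|h'(t)-h'(t')|\le C\sum_{\ell_n\le u}\theta_n+Cu\sum_{\ell_n>u}\frac{\theta_n}{\ell_n}\le C\omega(u).
\]
Choose $\zeta\in C_c^\infty((-3,3)^\varrho)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,1]^\varrho$. Replace the flat piece of $X_0$ by the graph of $x'\mapsto\zeta(x')h(x_1)$. The result is a connected $C^{1,\omega}$ manifold $X$ without boundary.

\emph{Step 2: reduction to a curve.} Decreasing $\alpha$ weakens the hypothesis, so let $\alpha\le1/4$. Fix a large $n$, drop this index, and write $\Lambda=\Lambda(\gamma)$. Let $\|g-1\|_{L_2(X)}\le\gamma^\alpha$, and extend $g$ to $\R^d$ with the same norm.

If $\varrho>1$, we freeze $(x_2,\dots,x_\varrho)\in[0,1]^{\varrho-1}$. By \eqref{eq:slices} and Markov's inequality, this can be done so that the resulting function $\widetilde g$ on $\R^{1+m}$ satisfies
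\[
\|\widetilde g\|^2_{\Hg(\R^{1+m})}\le C\gamma^{\varrho-1}\|g\|^2_{\Hg(X)},\qquad\int_0^1|\widetilde g(t,h(t))-1|^2dt\le3\gamma^{2\alpha}.
\]
If $\varrho=1$, take $\widetilde g=g$. It suffices to prove $\|\widetilde g\|_{\Hg}^2\ge c\gamma^{-1}\Lambda^{m/2}$. Since $\Lambda\le L$, we may assume that $\|\widetilde g\|_{\Hg}^2\le\gamma^{-1}L^{m/2}$. Put $B(t):=\|\widetilde g(t,\cdot)\|_{\Hg(\R^m)}$ and $B_1(t):=\gamma\|\partial_t\widetilde g(t,\cdot)\|_{\Hg(\R^m)}$. By \eqref{eq:slices} and \eqref{eq:pointwise},
\begin{equation}\label{eq:B}
\int_\R(B^2+B_1^2)\,dt\le C\gamma\|\widetilde g\|_{\Hg}^2\le CL^{m/2},\qquad|\nabla\widetilde g(t,y)|\le\frac C\gamma\bigl(B(t)+B_1(t)\bigr),\quad y\in\R^m .
\end{equation}

\emph{Step 3: smallness on many model arcs.} Let $I_j:=[j\ell,(j+1)\ell]$ for $0\le j<\lfloor1/\ell\rfloor$. Let $p_j$ be the affine Taylor polynomial at $j\ell$ of the sum of the first $n-1$ terms of $h$. Its slope is bounded uniformly in $j$ and $n$. The last two conditions in \eqref{eq:sparse} give
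\[
|h(t)-p_j(t)-\theta\ell H(t/\ell)|\le C\gamma^{3/2},\qquad t\in I_j .
\]
Define $e_j(t):=\widetilde g\bigl(t,p_j(t)+\theta\ell H(t/\ell)\bigr)-1$ on $I_j$. By \eqref{eq:B},
\[
\sum_j\|e_j\|^2_{L_2(I_j)}\le6\gamma^{2\alpha}+C\gamma L^{m/2}\le C\gamma^{2\alpha},\qquad\sum_j\|e_j'\|^2_{L_2(I_j)}\le C\gamma^{-2}L^{m/2}.
\]
The inequality $\max_{I_j}e_j^2\le\ell^{-1}\|e_j\|^2_{L_2(I_j)}+2\|e_j\|_{L_2(I_j)}\|e_j'\|_{L_2(I_j)}$ and Cauchy--Schwarz then yield
\[
\ell\sum_j\max_{I_j}e_j^2\le C\gamma^\alpha L^{(m+2)/4}.
\]
For large $n$, at least half of the indices therefore satisfy $\max_{I_j}|e_j|\le e^{-\alpha L/4}$. Call these indices good.

\emph{Step 4: from an arc to a thin slab.} For good $j$, consider the entire function
\[
G(z,y):=\widetilde g\bigl(j\ell+\ell z,\ p_j(j\ell+\ell z)+\theta\ell y\bigr)-1 .
\]
By periodicity, $G(t,H(t))=e_j(j\ell+\ell t)$ for $0\le t\le1$. On $\DD_3^{1+m}$, the argument of $\widetilde g$ has imaginary part $O(\ell)$. Since $\ell^2/\gamma^2=L$, \eqref{eq:pointwise} gives $|G|\le e^{C_3L}$ there, with $C_3$ independent of $j$ and $n$. Choose $\delta>0$ with $-(1-\delta)\alpha/4+\delta C_3\le-\alpha/8$. Lemma~\ref{lem:profile} gives $a\in(0,1)$, independent of $j$, $n$ and $g$, such that $|G|\le e^{-\alpha L/8}$ on $\DD_a^{1+m}$.

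\emph{Step 5: from the slab to a tube.} Fix a good $j$ and $t\in[j\ell,(j+a)\ell]$. Let $M(R)$ be the maximum of $|\widetilde g(t,p_j(t)+y)-1|$ over $y\in\CC^m$ with $|y|\le R$. With $R_0:=a\theta\ell$, Step 4 and \eqref{eq:pointwise} give
\[
M(R_0)\le e^{-\alpha L/8},\qquad M(R)\le(1+B(t))e^{2R^2/\gamma^2},\quad R>0 .
\]
Put $c_2:=\alpha/(16\log(e/a))$, choose $c_1\in(0,1]$ with $2e^2c_1^2\le c_2$, and let $R_1:=c_1\gamma\sqrt\Lambda\le\ell$. If $R_1\le R_0$, then $M(R_1)\le1/2$. Otherwise, Hadamard's three-circles theorem on each complex line through the origin gives $M(R_1)\le M(R_0)^\vartheta M(eR_1)^{1-\vartheta}$, where
\[
\vartheta=\frac1{\log(eR_1/R_0)}\ge\frac1{\log(e/a)\log(e/\theta)}=\frac{\Lambda}{L\log(e/a)} .
\]
Consequently $M(R_1)\le(1+B(t))e^{-c_2\Lambda}$.

In every case, either $1+B(t)\ge e^{c_2\Lambda}/2$ or $M(R_1)\le1/2$. In the second case, $|\widetilde g(t,\cdot)|\ge1/2$ on a real ball of radius $R_1$, and \eqref{eq:pointwise} gives $B(t)^2\ge c(R_1/\gamma)^m$. Since $\Lambda$ is large, both cases yield $B(t)^2\ge c\Lambda^{m/2}$. The points $t$ under consideration have total length at least $a/4$. By \eqref{eq:B}, $\gamma\|\widetilde g\|_{\Hg}^2\ge c\Lambda^{m/2}$, as required.
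\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Under (ii), $\Lambda$ is bounded and Theorem~\ref{thm:main} gives (i). Suppose that (ii) fails. If $\omega\equiv1$, replace it by the modulus $2/\log(e^2/t)$, which defines a smaller class of manifolds. Choose $\gamma_n\to0$ with $\Lambda(\gamma_n)\to\infty$. Theorem~\ref{thm:rough}, with $\alpha/2$ in place of $\alpha$, shows that (i) fails for $f=1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:logistic}}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We find a linear space of bounded functions, of dimension $D\le C\gamma^{-\varrho}L^{a_X-1}$, that approximates every $g$ in the unit ball uniformly within $\gamma^N/4$.

If $X$ is smooth and closed, take the range of $\Pi_T$ with $T=A\sqrt L/\gamma$. Its dimension is $O(T^\varrho)$. Sobolev embedding gives $\|\phi_j\|_\infty\le C(1+\mu_j)^\varrho$. By Lemma~\ref{lem:decay} and Weyl's law,
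\[
\|g-\Pi_Tg\|_\infty\le C\sum_{\mu_j>T}\mu_j^\varrho\bigl(e^{-\gamma^2\mu_j^2/16}+\mu_j^{-M}\bigr)\le C\gamma^{-2\varrho}\bigl(e^{-A^2L/32}+\gamma^M\bigr).
\]
This is at most $\gamma^N/4$ if $A$ and $M$ are large and $\gamma$ is small.

In general, partition $X$ into $O(\gamma^{-\varrho})$ sets of diameter at most $\gamma$. By \eqref{eq:pointwise}, the extension of $g$ is bounded by $e^8$ on complex balls of radius $2\gamma$ with real centers. On each set, a Taylor polynomial of degree $k$ therefore has error at most $e^82^{-k}$. Piecewise polynomials of degree $O(L)$ suffice, and they form a space of dimension $O(\gamma^{-\varrho}L^d)$.

In both cases the approximants have supremum norm at most $2$, so they are covered by $(1+16\gamma^{-N})^D$ balls of radius $\gamma^N/4$. The balls of radius $\gamma^N/2$ with the same centers cover the unit ball of $\Hg(X)$. Moving the centers into that unit ball at most doubles the radius. Hence $\log\mathcal N_\gamma(\gamma^N)\le CDL$.
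\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
For $\gamma=\gamma_n$ we have $L\asymp\log n$. Corollary~\ref{cor:log} or Theorem~\ref{thm:trace} gives $g$ with $\|g\|^2_{\Hg(X)}\le C\gamma_n^{-\varrho}$ and $\|g-f^*\|_{L_2(X)}\le Ch_n$. As observed in \cite{LSY}, the conditional excess risk of $g$ is at most
\[
\min\{|g-f^*|,|g-f^*|^2/8\}\le|g-f^*|^{2(1-1/p)},
\]
because the loss is $1$-Lipschitz and its second derivative is at most $1/4$. H\"older's inequality gives $\mathcal R(g)-\mathcal R^*\le Ch_n^\beta$. Also, $\lambda_n\|g\|^2_{\Hg(X)}+\lambda_n\le Ch_n^\beta$.

Fix an integer $N>\beta+\varrho/2$. By Proposition~\ref{prop:entropy}, we can use \eqref{eq:oracle} with $\delta_0=\gamma_n^N$, $q=1/\log n$ and $A=C\gamma_n^{-\varrho}(\log n)^{a_X}\ge1$. For large $n$ we have $\delta_0^2/\lambda_n\le h_n^\beta$. Moreover, $(A/n)^{2/(1+q)}\le e^2(A/n)^2$, $(t/n)^2\le t^2(A/n)^2$, and
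\[
\frac{(A/n)^2}{\lambda_n}=Ch_n^{-\beta-3\varrho}\Bigl(\frac{(\log n)^{a_X-3\varrho/4}}n\Bigr)^2=Ch_n^\beta .
\]
Every term in \eqref{eq:oracle} is thus $O(h_n^\beta)$, which is the asserted rate.
\end{proof}

\end{document}
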